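\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\Q{\mathbf{Q}}
\def\K{\mathbf{K}}
\def\U{\mathbf{U}}
\def\X{\mathbf{X}}
\def\P{\mathbf{P}}
\def\s{\mathbf{S}}
\def\Si{\mathbf{\Sigma}}
\def\CC{\mathcal{C}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title[Convergence of LMI-relaxations]{A direct proof of convergence of the
LMI-relaxations in nonlinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre, Henrion, Prieur and Tr\'elat proved that their hierarchy of
LMI-relaxations of a polynomial optimal control problem converges to the value
of a linear program on occupation measures, and to the optimal cost under a
convexity assumption. We give a short proof of both statements, with the
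original hypotheses and relaxations. The state that enters the dynamics is
turned into an additional control, and its distance to the trajectory is
penalized. The resulting value bounds the limit of the hierarchy from below,
and increasing the penalty yields an optimal trajectory. The proof invokes no
moment theorem, no duality theorem, and neither Putinar's nor Vinter's theorem.
\end{abstract}

\maketitle

\section{INTRODUCTION}

An optimal control problem (OCP) with state and terminal constraints may have a
discontinuous or infinite value function, which makes its global solution
hard to compute. One way around this is to replace trajectories with their
{\it occupation measures}, and the OCP with an infinite-dimensional linear
program (LP), denoted $\P$. For polynomial data, Lasserre, Henrion, Prieur and
Tr\'elat \cite{lhpt} relaxed $\P$ to a sequence of semidefinite programs, or
linear matrix inequality (LMI) relaxations, $\Q_r$. Their main result
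\cite[Theorem 3.6]{lhpt} has two parts: (i) the values of $\Q_r$ increase to
that of $\P$, and (ii) under a convexity assumption, this limit is the optimal
cost of the OCP.

Their proof of (i) bounds the truncated moment sequences by Putinar's
Positivstellensatz \cite{putinar} and extracts a diagonal subsequence. It
represents the limit by measures through a theorem of Berg, and then locates
the supports by Putinar's moment theorem and moment determinacy. Part (ii) is
quoted from Vinter's duality theory for differential inclusions \cite{vinter}.

The later arguments known to us keep comparable tools or assume more. Tacchi
\cite{tacchi} streamlines the compactness argument for (i), with ball
constraints and full localizing matrices, and still relies on Putinar's moment
theorem. Korda, Henrion and Jones \cite{khj} apply Putinar's theorem directly
to an approximation of the value function, which they assume to have a
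Lipschitz gradient. For (ii), one can pass from measures to trajectories by the
superposition principle \cite[Theorem 8.2.1]{ags}, as in Henrion and Korda
\cite{hk}. A short argument by Jensen's inequality is available when the
problem is also convex in the state \cite{hkkr}.

\medskip

{\bf Contribution.} We prove (i) and (ii) together, by closing one chain of
inequalities:
\begin{equation}\label{chain}
\sup_k V_k(0,x_0)\ \leq\ \lim_{r\to\infty}(\inf\Q_r)\ \leq\ \inf\P\ \leq\
\sup_k V_k(0,x_0).
\end{equation}
Here $V_k$ is the value function of a {\it decoupled} problem, in which the
controller chooses the point where the dynamics is evaluated and pays $k$ times
its distance to the current position. The middle inequality is trivial. The
other two come from three observations.

$\bullet$ The decoupled dynamics is invariant under translation. So $V_k$ is
locally Lipschitz, and its mollification at scale $\delta$ satisfies the
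Hamilton-Jacobi-Bellman inequality of the original OCP up to an error
$k\delta$.

$\bullet$ A positive polynomial has an explicit sum-of-squares certificate with
{\it smooth} multipliers. Truncating their Chebyshev series gives a polynomial
certificate, of the restricted form that $\Q_r$ allows.

$\bullet$ As $k\to\infty$, nearly optimal decoupled trajectories accumulate on
a single curve. This curve carries an optimal solution of $\P$, and in the
convex case it is an optimal trajectory.

Thus we never construct a measure from moments, and never decompose a measure
into trajectories. No separation argument or nonsmooth calculus is needed
either. Besides textbook real analysis, including Filippov's selection lemma,
the only result we quote is the Krivine--Stengle Positivstellensatz, which
already underlies Putinar's theorem. It serves only to convert the hypothesis
of \cite{lhpt} into a bound on the variables, and is not needed when ball
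constraints are listed in the data.

Several ingredients have precedents. Smooth subsolutions are obtained by
mollification in Fleming and Vermes \cite{fv}; see also Clarke and Nour
\cite{cn} for a Hamilton-Jacobi approach to Vinter's duality, and Kamoutsi et
al.\ \cite{kam} for discounted problems. Making the state argument a control is
the idea of Clarke's decoupling principle \cite{clarke}, and is close to
Krylov's shaking of the coefficients \cite{krylov}. On the algebraic side,
multipliers that are functions of the constraints appear in Schweighofer
\cite{schw} and in Averkov's elementary proof of Putinar's theorem \cite{av}.
Bach and Rudi \cite{br} truncate Fourier series of square roots, and Zhao and
Gan \cite{zg} truncate analytic certificates. Gribling, de Klerk and Vera
\cite[Corollary 9]{gkv} absorb an error through its Chebyshev norm, a step that
we adapt to restricted multipliers. Lemma \ref{ball} is known, and its proof
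below is a variant of that of Berr and W\"ormann \cite{bw}. What we add is the
combination of these ideas into the direct proof \eqref{chain}.

\section{Occupation measures and a decoupled problem}

\subsection{The optimal control problem}
Let $\X,\K\subset\RR^n$ and $\U\subset\RR^m$ be compact, and let $x_0\in\RR^n$.
As in \cite{lhpt}, time is scaled so that the horizon is $T=1$. Put
$\Si:=[0,1]\times\X$ and $\s:=\Si\times\U$. The dynamics $f(t,x,u)$, the
running cost $h(t,x,u)$ and the terminal cost $H(x)$ are polynomials, although
this section uses only their continuity.

A pair $(x(\cdot),u(\cdot))$, with $x(\cdot)$ Lipschitz and $u(\cdot)$
measurable, is {\it admissible} if $x(0)=x_0$, $x(1)\in\K$, and
\[\dot x(t)=f(t,x(t),u(t)),\qquad (x(t),u(t))\in\X\times\U
\qquad\mbox{a.e. on }[0,1].\]
Its cost is $\int_0^1h(t,x(t),u(t))\,dt+H(x(1))$, and $J^*$ denotes the
infimum of these costs. Throughout, $\inf\emptyset=+\infty$.

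We write $a=(t,x)$ for a point of $\RR^{1+n}$, and set $F:=(1,f)$. The
convexity assumption of \cite{lhpt} is the following.
\begin{itemize}
\item[(C)] For each $a\in\Si$, the set $f(a,\U)$ and the function
$v\mapsto\inf\{h(a,u):u\in\U,\ f(a,u)=v\}$ are convex.
\end{itemize}
As $\U$ is compact, the epigraph of this function is the closed set
\begin{equation}\label{epi}
E(a):=\{(f(a,u),\,h(a,u)+\sigma)\ :\ u\in\U,\ \sigma\geq0\}.
\end{equation}
So (C) says that every $E(a)$ is convex.

\subsection{The linear program}
For $g\in C^1(\RR^{1+n})$ put $g_1:=g(1,\cdot)$ and
\[Ag(a,u):=\langle\nabla g(a),F(a,u)\rangle
=\frac{\partial g}{\partial t}+\langle\nabla_xg,f\rangle.\]
With $\mu$ and $\nu$ ranging over the finite nonnegative Borel measures on $\s$
and $\K$, the LP is
\[\P:\left\{\begin{array}{l}
\displaystyle\inf_{\mu,\nu}\ \int h\,d\mu+\int H\,d\nu\\[2mm]
\displaystyle\int g_1\,d\nu-\int Ag\,d\mu=g(0,x_0),\quad
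\forall g\in C^1(\RR^{1+n}).
\end{array}\right.\]
Polynomials are $C^1$-dense on any box, so it is equivalent to test polynomials
only, as in \cite[\S3.1]{lhpt}. An admissible pair gives a feasible point of
the same cost: take $\nu=\delta_{x(1)}$, and for $\mu$ the image of Lebesgue
measure under $t\mapsto(t,x(t),u(t))$. Hence $\inf\P\leq J^*$.

\subsection{The decoupled problem}
Assume here that $\X$, $\K$ and $\U$ are nonempty. A {\it free control} is a
triple $\omega=(\xi,u,\eta)$, where $(\xi,u):\RR\to\Si\times\U$ is measurable
and $\eta\in\K$. From any point $a=(t,x)\in\RR^{1+n}$ it generates the path
\[\gamma(s):=a+\int_t^sF(\xi(s'),u(s'))\,ds',\]
whose first coordinate is $s$. For an integer $k\geq1$, define
\[J_k(a,\omega):=\int_t^1\big[h(\xi,u)+k\,|\gamma-\xi|\big]\,ds
+H(\eta)+k\,|\gamma(1)-(1,\eta)|,\]
and $V_k(a):=\inf_\omega J_k(a,\omega)$. Integrals are oriented, so this makes
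sense for every $t\in\RR$. There is no differential equation to solve, and no
constraint on $\gamma$.

\begin{theorem}\label{dec}
The functions $V_k$ are finite and have the following properties.
\begin{itemize}
\item[(i)] For all $k$ and $\eps>0$ there is $\Lambda\in\RR[t,x]$ with
$\Lambda(0,x_0)>V_k(0,x_0)-\eps$ and
\begin{equation}\label{sub}
h+A\Lambda+\eps>0\ \mbox{ on }\s,\qquad H-\Lambda_1+\eps>0\ \mbox{ on }\K.
\end{equation}
\item[(ii)] If $V_k(0,x_0)\leq\rho<+\infty$ for all $k$, then $\P$ has a
feasible point of cost at most $\rho$.
\item[(iii)] If in addition {\rm(C)} holds, then there is an admissible pair of
cost at most $\rho$.
\end{itemize}
\end{theorem}

The proof is in \S\ref{pf-dec}.

\section{Semidefinite relaxations of $\P$}

\subsection{The idea}
Integrating \eqref{sub} against a feasible point of $\P$ shows that its cost
exceeds $V_k(0,x_0)-3\eps$. The same computation works for $\Q_r$ once the two
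polynomials in \eqref{sub} are written as sums of terms on which $\Q_r$ imposes
nonnegativity. One point needs care. The relaxations of \cite{lhpt} localize
only the {\it marginals} in $t$, in $x$ and in $u$, so the multiplier of a
constraint may involve only the variables of its own group. Putinar's theorem
on $\s$ does not provide such a representation, and we construct one directly.

\subsection{Definitions and auxiliary results}

\begin{defn}
The {\it quadratic module} of finitely many polynomials $g_j$ is the set of all
$\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares
(s.o.s.). The $g_j$ satisfy {\it Putinar's condition} if this module contains a
polynomial $\phi$ for which $\{\phi\geq0\}$ is compact.
\end{defn}

\begin{lemma}\label{ball}
If the $g_j\in\RR[x]$ satisfy Putinar's condition, then for all large $R$ their
quadratic module contains $R^2-x_i^2$ for every $i$.
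\end{lemma}

Now split the variables $\zeta=(\zeta_1,\ldots,\zeta_d)$ into disjoint blocks.
Consider finitely many polynomials $g_j$, $j\geq1$, each attached to one block
and involving only its variables. Let $\CC\subset\RR[\zeta]$ be the convex cone
generated by all squares, and by the products $g_jq^2$ in which $q$ is a
polynomial in the variables of the block of $g_j$.

\begin{theorem}\label{pos}
Suppose that in each block the $g_j$ satisfy Putinar's condition. Then $\CC$
contains every polynomial $p$ that is strictly positive on
$\Omega:=\{\zeta:g_j(\zeta)\geq0\ \forall j\}$.
\end{theorem}

These two results are proved in \S\ref{pf-ball} and \S\ref{pf-pos}.

\subsection{The LMI-relaxations and their convergence}
Let
\[\X=\{x:v_j(x)\geq0\ \forall j\},\quad \K=\{x:\theta_j(x)\geq0\ \forall j\},
\quad\U=\{u:w_j(u)\geq0\ \forall j\}\]
for finite families of polynomials. We identify moment sequences $y$ and $z$
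with linear functionals $L_y$ on $\RR[x]$ and $L_z$ on $\RR[t,x,u]$. A
subscript on a polynomial ring bounds the degree. With each moment or
localizing matrix written as a quadratic form, the relaxation of \cite{lhpt} is
\[\Q_r:\left\{\begin{array}{ll}
\displaystyle\inf_{y,z}\ L_z(h)+L_y(H)\\
L_y(q^2)\geq0,&q\in\RR[x]_r\\
L_y(\theta_jq^2)\geq0,&q\in\RR[x]_{r-\deg\theta_j}\\
L_z(q^2)\geq0,&q\in\RR[t,x,u]_r\\
L_z(t(1-t)q^2)\geq0,&q\in\RR[t]_{r-1}\\
L_z(v_jq^2)\geq0,&q\in\RR[x]_{r-\deg v_j}\\
L_z(w_jq^2)\geq0,&q\in\RR[u]_{r-\deg w_j}\\
L_y(g_1)-L_z(Ag)=g(0,x_0),\quad&g\in\RR[t,x]_{2r+1-\deg f}.
\end{array}\right.\]
For large $r$, the choices $g=1$ and $g=t$ give $L_y(1)=L_z(1)=1$.

\begin{theorem}[{\cite[Theorem 3.6]{lhpt}}]\label{main}
Suppose that each of the families $(v_j)$, $(\theta_j)$ and $(w_j)$ satisfies
Putinar's condition. Then:
\begin{itemize}
\item[(i)] $\inf\Q_r\uparrow\inf\P$ as $r\to\infty$, and $\inf\P$ is attained
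whenever $\P$ is feasible;
\item[(ii)] under {\rm(C)}, this limit equals $J^*$, which is attained whenever
it is finite.
\end{itemize}
\end{theorem}

The proof is in \S\ref{pf-main}. It does not require the sets to lie in the
unit cube, nor an admissible pair to exist.

\subsection{Duality and certificates of infeasibility}
We note two by-products. First, with $\Lambda$ as in Theorem \ref{dec}(i), the
polynomial $\varphi=\Lambda-\eps(2-t)$ satisfies the constraints
$h+A\varphi\geq0$ on $\s$ and $\varphi_1\leq H$ on $\K$ of the dual LP, and
$\varphi(0,x_0)>V_k(0,x_0)-3\eps$. With Theorem \ref{dec}(ii), this recovers
the absence of a duality gap \cite[Theorem 2.3(ii)]{lhpt}.

Second, if $\P$ is infeasible then so is $\Q_r$ for large $r$. Indeed, apply
Theorem \ref{pos} to $M-h$ and $M-H$ with $M$ large. For large $r$, every
feasible point of $\Q_r$ then costs at most $2M$, whereas
$\inf\Q_r\uparrow+\infty$.

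\section{An illustrative example}
Take $\dot x=u$, $\U=[-\frac12,\frac12]$, $\X=[-1,1]$, $\K=\{0\}$ and $h=H=0$.
On $\Si$ the value function is $0$ where $|x|\leq(1-t)/2$ and $+\infty$
elsewhere, so it cannot be mollified. In the decoupled problem it is optimal to
keep $\xi=\gamma$ and to move at full speed until the origin is reached or time
runs out. Thus
\[V_k(t,x)=k\,\max\{0,\ |x|-(1-t)/2\}\qquad\mbox{on }\Si,\]
a Lipschitz function that increases to the value function as $k\to\infty$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{dec}}\label{pf-dec}

{\it Item (i).} For a fixed $\omega$, moving the starting point from $a$ to
$a'$ translates $\gamma$ by a vector of length at most
$(1+\max_\s|F|)\,|a-a'|$. Hence the functions $J_k(\cdot,\omega)$ are bounded
and Lipschitz on bounded sets, uniformly in $\omega$. So $V_k$ is finite and
locally Lipschitz. Choosing $\eta=x$ shows that $V_k(1,x)\leq H(x)$ for
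$x\in\K$.

Let $B_\delta$ be the set of $b\in\RR^{1+n}$ with $|b|\leq\delta$ and
nonnegative time coordinate. Fix $(a,u)\in\s$ with $a=(t,x)$ and $t<1$, and let
$b\in B_\delta$ and $0<\tau\leq1-t$. Starting from $a-b$, one may use the
constant control $(a,u)$ for a time $\tau$ and any free control afterwards.
During that time $|\gamma-\xi|\leq\delta+\tau|F(a,u)|$, so
\[V_k(a-b)\ \leq\ \tau\big[h(a,u)+k\delta+k\tau|F(a,u)|\big]
+V_k\big(a+\tau F(a,u)-b\big).\]
Average over $b$ against a smooth probability density $\chi$ supported in
$B_\delta$, divide by $\tau$, and let $\tau\downarrow0$. For the smooth
function $\varphi:=V_k*\chi$ we get
\[h+A\varphi\ \geq\ -k\delta\]
at the points of $\s$ with $t<1$, and by continuity on all of $\s$.

As $\delta\to0$, $\varphi\to V_k$ locally uniformly. So for small $\delta$ the
function $\varphi$ satisfies the three strict inequalities required of
$\Lambda$. By compactness, so does any polynomial close enough to $\varphi$ in
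$C^1$ on a box containing $[0,1]\times(\X\cup\K\cup\{x_0\})$.

\medskip

{\it Item (ii).} Choose $\omega_k=(\xi_k,u_k,\eta_k)$ with
$J_k((0,x_0),\omega_k)\leq\rho+1/k$, and let $\gamma_k$ be its path. Since $h$
and $H$ are bounded on $\s$ and $\K$,
\[\int_0^1|\gamma_k-\xi_k|\,dt+|\gamma_k(1)-(1,\eta_k)|=O(1/k).\]
The $\gamma_k$ start at $(0,x_0)$ and are uniformly Lipschitz. Along a
subsequence they converge uniformly on $[0,1]$ to a Lipschitz path
$\gamma(t)=(t,x(t))$. Then $\xi_k\to\gamma$ in $L^1$ and $\eta_k\to x(1)$. As
$\X$ and $\K$ are closed, $x(t)\in\X$ for all $t$ and $x(1)\in\K$.

Let $\mu_k$ be the image of Lebesgue measure on $[0,1]$ under
$t\mapsto(\gamma(t),u_k(t))$. Along a further subsequence, $\mu_k$ converges
weakly to a measure $\mu$ on the compact set
$\gamma([0,1])\times\U\subset\s$. The time marginal of $\mu$ is again Lebesgue
measure. For every continuous function $G$ and every $s\in[0,1]$,
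\begin{equation}\label{lim}
\int_0^sG(\gamma_k,\xi_k,u_k)\,dt\ \longrightarrow\
\int_{\{t\leq s\}}G(a,a,u)\,d\mu(a,u).
\end{equation}
Indeed, by uniform continuity on compact sets, replacing $\gamma_k$ and $\xi_k$
with $\gamma$ changes the left side by $o(1)$. It then becomes
$\int_{\{t\leq s\}}G(a,a,u)\,d\mu_k$, which converges to the right side because
$\mu(\{t=s\})=0$.

For $g\in C^1(\RR^{1+n})$, apply \eqref{lim} to the identity
\[g(\gamma_k(1))-g(0,x_0)
=\int_0^1\langle\nabla g(\gamma_k),F(\xi_k,u_k)\rangle\,dt.\]
This gives $g(1,x(1))-g(0,x_0)=\int Ag\,d\mu$, so $(\mu,\delta_{x(1)})$ is
feasible for $\P$. Dropping the penalty terms from $J_k$ and using \eqref{lim}
again, we obtain
\begin{equation}\label{cost}
\int h\,d\mu+H(x(1))\leq\rho.
\end{equation}

\medskip

{\it Item (iii).} Put $c(s):=\int_{\{t\leq s\}}h\,d\mu$, which is Lipschitz. By
\eqref{lim} we also have $x(s)=x_0+\int_{\{t\leq s\}}f\,d\mu$. So the
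difference quotient of $(x,c)$ on $[s,s+\tau]$ is the $\mu$-average of
$(f,h)(\gamma(t),u)$ over $\{s<t\leq s+\tau\}$. Replacing $\gamma(t)$ with
$\gamma(s)$ changes this average by $o(1)$ as $\tau\downarrow0$, and turns it
into a point of the closed convex set $E(\gamma(s))$ of \eqref{epi}. Therefore
\[(\dot x(s),\dot c(s))\in E(\gamma(s))\qquad\mbox{for almost every }s.\]
Since $|\dot c|\leq\max_\s|h|$, the corresponding $\sigma$ in \eqref{epi} is at
most $2\max_\s|h|$.

We now use Filippov's lemma \cite{fil}: if $Y$ is a compact subset of a
Euclidean space, $\Phi$ is continuous on $[0,1]\times Y$, and $\beta$ is
measurable with $\beta(s)\in\Phi(s,Y)$ a.e., then $\beta(s)=\Phi(s,y(s))$ a.e.\
for some measurable $y:[0,1]\to Y$. With $Y=\U\times[0,2\max_\s|h|]$, it yields
a measurable $u:[0,1]\to\U$ such that
\[\dot x(s)=f(s,x(s),u(s)),\qquad h(s,x(s),u(s))\leq\dot c(s)\qquad\mbox{a.e.}\]
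This pair is admissible. Its cost is at most $c(1)+H(x(1))$, which is at most
$\rho$ by \eqref{cost}. \qed

\subsection{Proof of Lemma \ref{ball}}\label{pf-ball}
With $\phi$ as in Putinar's condition, write $p\preceq q$ if
$q-p=\sigma_0+\sigma_1\phi$ with $\sigma_0,\sigma_1$ s.o.s. The polynomials
$\succeq0$ lie in the quadratic module and are closed under sums and products.
The Krivine--Stengle Positivstellensatz \cite{kri,ste} states that if $p>0$ on
$\{\phi\geq0\}$, then $qp\succeq1$ for some $q\succeq0$.

Put $s:=1+|x|^2$, and choose $N>0$ with $s<N$ on $\{\phi\geq0\}$. Take
$q\succeq0$ with $q(N-s)\succeq1$, and let $\ell:=\deg q$. Then
$qs\preceq Nq$, and by iteration $qs^\ell\preceq N^\ell q$. For
$|\alpha|\leq\ell$ we have $\pm2x^\alpha\preceq1+x^{2\alpha}\preceq2s^\ell$, so
$q\preceq Cs^\ell$ for some $C>0$. Hence $q^2\preceq Mq$ with $M:=CN^\ell$.
Now $2Mq\preceq q^2+M^2\preceq Mq+M^2$ gives $q\preceq M$. Finally, since
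$N^2/4-s(N-s)$ is a square,
\[x_i^2\ \preceq\ s\ \preceq\ q\,s(N-s)\ \preceq\ qN^2/4\ \preceq\ MN^2/4.\]
So any $R$ with $R^2\geq MN^2/4$ will do. \qed

\subsection{Proof of Theorem \ref{pos}}\label{pf-pos}
By Lemma \ref{ball} and a rescaling of $\zeta$, we may assume that each
$1-\zeta_i^2$ lies in the quadratic module of its block. Then
$\Omega\subset I:=[-1,1]^d$, and $(1-\zeta_i^2)\sigma(\zeta_i)\in\CC$ for every
univariate s.o.s.\ $\sigma$.

\medskip

{\it A smooth certificate.} Choose $\eps>0$ with $p>\eps$ on $\Omega$. Let
$\psi\in C^\infty(\RR)$ be zero on $[0,\infty)$ and positive elsewhere. The
function $-\sum_jg_j\psi(g_j)^2$ is nonnegative, and positive outside $\Omega$.
In particular it is bounded away from zero on the compact set
$I\cap\{p\leq\eps\}$. So with $s_j:=M\psi(g_j)$ and $M$ large, the function
$p-\eps-\sum_jg_js_j^2$ is positive on $I$. Its square root $s_0$ is smooth
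near $I$, and
\begin{equation}\label{smooth}
p-\eps=s_0^2+\sum_{j\geq1}g_js_j^2\qquad\mbox{on }I.
\end{equation}

\medskip

{\it Truncation.} Let $T_l(\cos\vartheta)=\cos l\vartheta$ define the Chebyshev
polynomials, and put $T_\alpha:=\prod_iT_{\alpha_i}(\zeta_i)$. If $s$ is smooth
near $I$, then $s(\cos\vartheta_1,\ldots,\cos\vartheta_d)$ is smooth, periodic
and even in each variable. Its Fourier series converges absolutely, that is,
\[s=\sum_\alpha\hat s_\alpha T_\alpha\ \mbox{ on }I,\qquad
\|s\|:=\sum_\alpha|\hat s_\alpha|<\infty.\]
This norm is submultiplicative, because $2T_lT_{l'}=T_{l+l'}+T_{|l-l'|}$. Let
$q_j$ be a long enough partial sum of the series of $s_j$. By \eqref{smooth},
the polynomial
\[e:=p-\eps-q_0^2-\sum_{j\geq1}g_jq_j^2\]
then satisfies $\|e\|\leq\eps$. For $j\geq1$, $q_j$ involves only the variables
of $g_j$, as $s_j$ does. So it remains to prove that $\eps+e\in\CC$.

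\medskip

{\it Absorbing the error.} Let $\mathcal{B}$ be the set of polynomials $b$ such
that $1-b^{2\ell}\in\CC$ for all $\ell\geq1$. It contains $T_0=1$. It also
contains $T_l(\zeta_i)$ for $l\geq1$, because
\[1-T_l^{2\ell}=(1-\zeta_i^2)\,(T_l'/l)^2\,(1+T_l^2+\cdots+T_l^{2\ell-2}).\]
It is closed under products, because
\[2\big(1-(bc)^{2\ell}\big)=(1-b^{4\ell})+(1-c^{4\ell})
+(b^{2\ell}-c^{2\ell})^2.\]
Hence every $T_\alpha$ is in $\mathcal{B}$, and
$2(1\pm T_\alpha)=(1-T_\alpha^2)+(1\pm T_\alpha)^2\in\CC$. The expansion of the
polynomial $e$ is finite, so
\[\eps+e=(\eps-\|e\|)+\sum_\alpha|\hat e_\alpha|\,
\big(1+\mathrm{sign}(\hat e_\alpha)\,T_\alpha\big)\]
belongs to $\CC$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf-main}
The constraints of $\Q_r$ accumulate as $r$ grows, and integration against a
feasible point of $\P$ satisfies all of them. So $\inf\Q_r$ increases to a
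limit $\rho$, and
\begin{equation}\label{easy}
\rho\ \leq\ \inf\P\ \leq\ J^*.
\end{equation}

Apply Theorem \ref{pos} to $\s$, with the three blocks $t$, $x$ and $u$. (The
constraint $t(1-t)$ satisfies Putinar's condition by itself.) If $p>0$ on $\s$,
it follows that for all large $r$, every feasible point of $\Q_r$ satisfies
$L_z(p)\geq0$. The same holds for $\K$ and $L_y$, with a single block. If $\s$
or $\K$ is empty, the choice $p=-1$ shows that $\Q_r$ is infeasible for large
$r$, and all values in \eqref{easy} are $+\infty$. Assume from now on that both
are nonempty.

Fix $k$ and $\eps>0$, and take $\Lambda$ from Theorem \ref{dec}(i). For large
$r$, every feasible point of $\Q_r$ satisfies
\begin{align*}
L_z(h)+L_y(H)&=L_z(h+A\Lambda+\eps)+L_y(H-\Lambda_1+\eps)
+\Lambda(0,x_0)-2\eps\\
&\geq V_k(0,x_0)-3\eps.
\end{align*}
Therefore $V_k(0,x_0)\leq\rho$ for all $k$. If $\rho=+\infty$, then
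\eqref{easy} proves the theorem. Otherwise, Theorem \ref{dec}(ii) gives a
feasible point of $\P$ of cost at most $\rho$, and under (C), Theorem
\ref{dec}(iii) gives an admissible pair of cost at most $\rho$. Together with
\eqref{easy}, this proves (i) and (ii). \qed

\end{document}
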